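\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LT}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title[Intensity estimation with a discretely observed covariate]{Minimax estimation of the intensity of a doubly stochastic Poisson process with a discretely observed covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A counting process with intensity $nq(X_t)$ is recorded on $[0,1]$. The covariate $X$ is a continuous It\^o semimartingale with unknown coefficients and is measured at only $m$ equidistant times. We determine the minimax rate for $q$ over the H\"older class of order $\beta$, for every $\beta>0$ and every relation between $n$ and $m$. With $\beta^*=\max(\beta,3/2)$, it is
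\[
n^{-\frac{\beta}{2\beta+1}}\vee (nm)^{-\frac{\beta}{2\beta+3}}\vee (m\sqrt n)^{-\frac{\beta^*}{2\beta^*+1}}\vee m^{-\beta},
\]
up to constants if $\beta\ge 3/2$ and up to logarithmic factors otherwise. One estimator attains it, up to logarithmic factors, without knowing $\beta$. The exponent $\beta^*$ appears because the hidden part of $X$ is almost a martingale, which allows the bias of a local linear estimator to be estimated and removed. The rate of continuous observation is preserved if and only if $m\gtrsim n^{1/2}\vee n^{2/(2\beta+1)}$, and this threshold is the same when $X$ is known to be a Brownian motion.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Events are usually dated precisely, while the variables that drive them are read on a schedule. Failures of a power network are logged when they occur, for instance, and the temperature is measured once an hour. If the covariate moves like a diffusion, its value at the time of an event is not known. One then has to decide how often it should be measured, and what can still be learned when the measurements are too rare.

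\medskip
The dependence of an intensity on an observed covariate has been studied by kernel methods \cite{utikal,nielsen}, model selection \cite{comte}, quasi-likelihood \cite{ogihara}, Bayesian methods \cite{giordano} and neural networks \cite{yara}. Our starting point is the work of Deschatre \cite{deschatre}. There the intensity is $nq(X_t)$ on a fixed time interval and the whole path of the semimartingale $X$ is available. A local polynomial estimator is shown to attain adaptively the minimax rate $n^{-\beta/(2\beta+1)}$. In the application to electricity price spikes the temperature is hourly, and the effect of this sampling is assumed to be negligible.

\medskip
Related questions have been treated in other models. For the coefficient of a proportional hazards model with independent subjects, Cao et al.\ \cite{cao} give weight to the events that are close in time to a measurement. Delattre, Robert and Rosenbaum \cite{delattre} estimate a monotone function of the fractional part of a hidden Brownian motion, using its known occupation measure. A Bayesian algorithm for a general function of a hidden diffusion is proposed in \cite{briand}. Sampling thresholds are known for the mean of functional data \cite{cai} and for invariant densities \cite{amorino}. We know of no minimax result for the model of \cite{deschatre} with a sampled covariate.

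\subsection{Objectives and results}
We observe the counting process $N$ on $[0,1]$ and the values $X_{i/m}$, $0\le i\le m$. Theorem \ref{main} identifies the minimax rate as
\begin{equation}\label{rate}
\varphi_\beta=n^{-\frac{\beta}{2\beta+1}}\vee (nm)^{-\frac{\beta}{2\beta+3}}\vee (m\sqrt n)^{-\frac{\beta^*}{2\beta^*+1}}\vee m^{-\beta},\qquad \beta^*=\beta\vee\tfrac32 .
\end{equation}
The bounds match up to constants for $\beta\ge3/2$ and up to logarithmic factors for $\beta<3/2$. Theorem \ref{threshold} gives, for every $\beta$ and with no logarithmic loss, the necessary and sufficient sampling frequency for the rate of \cite{deschatre}.

\medskip
The four terms have different origins. The first is the rate of continuous observation. The second arises because $X$ stays within $h$ of a measured value for a time of order $h^2$ only. The last is due to the gaps between measured values. For the third, note that the events following a measurement determine $q(X_{i/m})$ with an error of order $n^{-1/4}$, as for a diffusion observed in noise \cite{gloter}. Smoothing $m$ such values gives $(m\sqrt n)^{-\beta/(2\beta+1)}$.

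\medskip
This last calculation does not give the minimax rate when $1<\beta<3/2$. Events far from every measurement are informative, although neither the position nor the volatility of $X$ is known when they occur. Consider an interval of length $H$ on which $q$ is monotone. The hidden path crosses it about $1/H$ times. By optional stopping, the average increment of $q(X)$ up to an exit from the interval is the distance between $q$ and its chord. This distance can thus be estimated with an error $H^{3/2}$, whatever the volatility. The measurements are needed only for the chord, which they determine with an error $(m\sqrt nH)^{-1/2}$. Balancing the two errors gives $(m\sqrt n)^{-3/8}$. For $6/5<\beta<3/2$ there is a whole range of $(n,m)$ in which this is the minimax rate, so that its exponent does not depend on the smoothness.

\medskip
A lower bound must therefore control all the information in the hidden path. For $\beta<3/2$ we build different functions $q$, and a martingale $X$ for each, such that the hidden parts of $q(X)$ have almost the same law, jointly with the displacement of $X$. The construction rests on an explicit solution of a discrete Riccati equation. It is in the spirit of the indistinguishable sceneries of Lindenstrauss \cite{lindenstrauss}, but the mechanism is different.

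\medskip
Section \ref{setting} describes the model, Section \ref{estimation} the estimators and Section \ref{minimax} the two theorems. The proofs are in Sections \ref{proofupper} to \ref{proofthreshold}.

\section{Statistical setting}\label{setting}

On a filtered probability space $(\Omega,\F,(\F_t),\PP)$ carrying a Brownian motion $W$, let
\[
X_t=\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s,
\]
with $\mu$ and $\sigma$ progressively measurable. Let $N$ be a counting process such that $M_t=N_t-n\int_0^tq(X_s)ds$ is an $(\F_t)$-martingale. This covers the case where $N$ is a Poisson process given $X$, which is the only one used in the lower bounds. Put $\Delta=1/m$ and $t_i=i\Delta$. The data are $(N_t)_{t\le1}$ and $(X_{t_i})_{i\le m}$.

\begin{assumption}\label{ass}
For constants $K\ge2$ and $\kappa>0$:
\begin{enumerate}
\item[(i)] $|\mu_t|\le K$ and $K^{-1}\le\sigma_t\le K$ for all $t$;
\item[(ii)] for $i<m$, the law of $(X_{t_{i+1}}-X_{t_i})/\sqrt\Delta$ given $\F_{t_i}$ is at least $\kappa$ times the Lebesgue measure on $[-1,1]$.
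\end{enumerate}
\end{assumption}

\begin{remark}
Condition (ii) prevents the measured values from avoiding small sets. By the classical Gaussian lower bound on transition densities, it holds for uniformly elliptic diffusions with bounded Lipschitz coefficients. It is used only at spatial scales below $\sqrt\Delta$.
\end{remark}

We write $\mathcal P$ for the class of models satisfying (i) and (ii), $\mathcal P_+$ for those satisfying (i), and $\mathcal P_W$ for those in which $X=W$. For $\beta>0$ put $p=\lceil\beta\rceil-1$. The class $\Sigma(\beta,L)$ consists of the functions $q:\mathbb R\to[0,L]$ whose derivatives up to order $p$ are bounded by $L$ and satisfy $|q^{(p)}(x)-q^{(p)}(y)|\le L|x-y|^{\beta-p}$.

Let $\LT^x_t$ be the semimartingale local time of $X$. Then $l^x=\int_0^1\sigma_t^{-2}d\LT_t^x$ is the occupation density of $X$ on $[0,1]$. Fix $\nu>0$ and a compact interval $I$ containing $0$ in its interior. For a class $\mathcal Q$ of models, the minimax risk is defined by
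\[
\mathbf R(\beta,\mathcal Q)^2=\inf_{\hat q}\ \sup_{q\in\Sigma(\beta,L)}\ \sup_{\mathcal Q}\ \E\int_I(\hat q(x)-q(x))^2\one_{l^x\ge\nu}\,dx .
\]

\begin{remark}
In \cite{deschatre} the loss is evaluated on the event that the occupation density is bounded below on all of $I$. Our loss is larger, so the upper bounds apply to that criterion too.
\end{remark}

The letters $c$ and $C$ denote positive constants that depend only on $\beta,L,K,\kappa,\nu,I$. We always suppose that $n$ and $m$ exceed such a constant, and we put $\Lambda=\log(nm)$. For a fixed $x$, an event is called \emph{overwhelming} if the probability that it fails while $l^x\ge\nu$ is at most $Ce^{-c\Lambda^2}$. An intersection of $(nm)^C$ such events is overwhelming.

\section{Local polynomial estimation and martingale correction}\label{estimation}

We fix $x\in I$ and estimate $q(x)$. For a window length $\tau\le\Delta$, put
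\[
Y_t=\frac{N_{t+\tau}-N_t}{n\tau}.
\]

\subsection{Local polynomial estimation on short windows}
As in \cite{cao}, we first use only the events close to a measurement. For a bandwidth $h$, let
\[
J_j=x+h\Big[\frac{2j}{2p+1},\frac{2j+1}{2p+1}\Big],\quad 0\le j\le p,\qquad k=\Big\lceil\frac{c_*mh}{2p+1}\Big\rceil,
\]
where $c_*$ is the constant of Proposition \ref{design} below. For each $j$, select the first $k$ indices $i<m$ with $X_{t_i}\in J_j$. Call $h$ \emph{admissible} if there are $k$ such indices for every $j$. The \emph{fit with bandwidth $h$} is the least squares polynomial of degree $p$ through the selected points $(X_{t_i},Y_{t_i})$. It is set to zero if $h$ is not admissible.

Let $\bar\varphi_\beta$ be the rate \eqref{rate} with $\beta$ in place of $\beta^*$.

\begin{proposition}\label{local}
Let $h=\bar\varphi_\beta^{1/\beta}$ and $\tau=(nmh^{2\beta+1})^{-1}$. Let $\tilde q(x)$ be the value at $x$ of the fit with the smallest admissible bandwidth of the form $2^jh\le\sqrt h$, $j\ge0$, or $0$ if there is none. Under Assumption \ref{ass}, for $q\in\Sigma(\beta,L)$,
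\[
\E\big((\tilde q(x)-q(x))^2\one_{l^x\ge\nu}\big)\le C\bar\varphi_\beta^2 .
\]
Condition (ii) can be dropped if $h/\sqrt\Delta$ is bounded below. The constants then depend on this bound.
\end{proposition}

Write the four terms of $\bar\varphi_\beta$ as $h_1^\beta,\dots,h_4^\beta$. Then
\begin{equation}\label{identities}
h_3^{4\beta+2}=h_2^{2\beta+3}h_4,\qquad h_2^{4\beta+6}=h_1^{2\beta+1}h_3^{4\beta+2}.
\end{equation}
Hence $h_3\le h_2\vee h_4$ if $\beta\le1$, and $h_2\le h_1\vee h_3$ if $\beta\ge3/2$. Also $h_3\le h_1$ if $n\le m^2$. It follows that $\bar\varphi_\beta=\varphi_\beta$ except possibly when
\begin{equation}\label{hard}
1<\beta<3/2\quad\text{and}\quad n>m^2 .
\end{equation}

\subsection{Martingale correction}
We now define an estimator $\hat q_\beta(x)$ that covers \eqref{hard}. Put
\[
h=\Lambda^2\varphi_\beta^{1/\beta},\qquad r=h^\beta,\qquad s_0=m\sqrt n\,hr^2 .
\]
If $h>\Lambda^{-2}$, set $\hat q_\beta(x)=0$. Otherwise proceed as follows.

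\step{Pilot.} Let $\hat y$ and $\hat d$ be the value and the derivative at $x$ of the fit with bandwidth $h$ and window $(nmh^{2\beta+1})^{-1}=(s_0\sqrt n)^{-1}$. If \eqref{hard} fails or if $|\hat d|<s_0$, set $\hat q_\beta(x)=\hat y$ and stop. Otherwise, choose $u\in\{1,2,4,\dots\}$ such that $s=us_0$ satisfies $s\le|\hat d|<2s$. Let $y_0$ be a point of $r\mathbb Z$ nearest to $\hat y$. From now on use
\begin{gather*}
\tau=\frac1{s\sqrt n},\qquad H=uh,\qquad v=s\sqrt\tau=(n\tau)^{-1/2}=r\sqrt{mH},\\
\gamma=\frac52\wedge\frac1{\beta-1},\qquad R=h\Big(\frac{s}{\Lambda h^{\beta-1}}\Big)^{\gamma},\qquad \rho=\frac R{\Lambda^2}\wedge\sqrt\Delta .
\end{gather*}
Here $H$ is the new bandwidth and $v$ is the noise level of $Y_t$. We will see that $q$ is monotone on $[x-R,x+R]$.

\step{Estimation of the distance to the chord.} Put $y_\pm=y_0\pm10sH$ and $\mathcal Y=r\mathbb Z\cap[y_0-7sH,y_0+7sH]$. Since $q$ need not be injective, the value of $Y_t$ does not show that $X_t$ is near $x$. We call a time \emph{certified} if it lies in an interval $[t_i,t_i+\rho^2]$ with $i<m$ and $|X_{t_i}-x|\le\rho$. For each $y\in\mathcal Y$, put $T_0=0$ and define the stopping times
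\begin{align*}
S_j&=\inf\{t\in\tau\mathbb N:\ t\ge T_{j-1}+\tau,\ t\text{ is certified},\ |Y_{t-\tau}-y|\le2\Lambda^2v\},\\
T_j&=\inf\{t\in\tau\mathbb N:\ t\ge S_j+\tau,\ Y_{t-\tau}\notin(y_-,y_+)\}.
\end{align*}
The interval $[S_j,T_j+\tau]$ is the $j$-th \emph{trial}. With $k'=\lceil c'm\rho^2/H\rceil$, where $c'$ is a small constant fixed in the proof, set
\[
\hat\Psi(y)=\frac1{k'}\sum_{j=1}^{k'}(Y_{S_j}-Y_{T_j})
\]
if $T_{k'}+\tau\le1$, and $\hat\Psi(y)=0$ otherwise. The windows in this sum come after those that trigger the stopping times. Extend $\hat\Psi$ to $\mathbb R$ by using a nearest point of $\mathcal Y$.

\step{Corrected fit.} Let $\hat A$ be the value at $x$ of the fit with bandwidth $H$, computed from the responses $Y_{t_i}-\hat\Psi(Y_{t_i})$. Let $\hat q_\beta(x)$ minimize $|y-\hat\Psi(y)-\hat A|$ over $y\in\mathcal Y$.

\begin{proposition}\label{corrected}
Under Assumption \ref{ass}, for $\beta>0$ and $q\in\Sigma(\beta,L)$, the event
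\[
|\hat q_\beta(x)-q(x)|\le\Lambda^{4\beta+3}\varphi_\beta
\]
is overwhelming. The constants are uniform in $x$ and in $\beta$ in a compact subset of $(0,\infty)$.
\end{proposition}

\subsection{Adaptive estimation}
We use Lepski's method \cite{lepski}. Fix $0<\beta_0<\beta_1$ and consider the grid $(\beta_0+\Lambda^{-1}\mathbb Z)\cap[\beta_0,\beta_1]$. Attach to each grid point $\beta'$ the closed interval with centre $\hat q_{\beta'}(x)$ and radius $\Lambda^{4\beta_1+3}\varphi_{\beta'}$. Let $\hat\beta$ be the largest grid point for which the intervals with $\beta'\le\hat\beta$ have a common point. Let $\hat q(x)$ be the projection on $[0,L]$ of the midpoint of their intersection.

\begin{proposition}\label{adaptive}
Under Assumption \ref{ass}, for all $\beta\in[\beta_0,\beta_1]$ and $q\in\Sigma(\beta,L)$,
\[
\E\big((\hat q(x)-q(x))^2\one_{l^x\ge\nu}\big)^{1/2}\le C\Lambda^{4\beta_1+3}\varphi_\beta ,
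\]
where the constants depend on $\beta_0$ and $\beta_1$ instead of $\beta$.
\end{proposition}

\section{Minimax rates and sampling threshold}\label{minimax}

In this section $\kappa\le\kappa_0$ and $\nu\le\nu_0$, where $\kappa_0$ and $\nu_0$ are positive absolute constants. These restrictions serve only for the lower bounds. In particular $\mathcal P_W\subset\mathcal P\subset\mathcal P_+$.

\begin{theorem}\label{main}
Let $\beta,L>0$. For all sufficiently large $n$ and $m$, with no relation between them:
\begin{enumerate}
\item[(i)] if $\beta\ge3/2$, then $c\varphi_\beta\le\mathbf R(\beta,\mathcal P)\le C\varphi_\beta$;
\item[(ii)] if $\beta<3/2$, then $c(\log m)^{-3}\varphi_\beta\le\mathbf R(\beta,\mathcal P)\le C\Lambda^9\varphi_\beta$.
\end{enumerate}
\end{theorem}

Thus the estimator of Proposition \ref{adaptive} is adaptive up to logarithmic factors. For $n=m^\alpha$, the following table gives the range of $\alpha$ in which each term of \eqref{rate} is the largest.

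\begin{center}\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|c|}
\hline
&$n^{-\frac\beta{2\beta+1}}$&$(nm)^{-\frac\beta{2\beta+3}}$&$(m\sqrt n)^{-\frac{\beta^*}{2\beta^*+1}}$&$m^{-\beta}$\\\hline
$\beta\le\frac65$&$(0,\beta+\frac12]$&$[\beta+\frac12,2\beta+2]$&--&$[2\beta+2,\infty)$\\\hline
$\frac65<\beta<\frac32$&$(0,\beta+\frac12]$&$[\beta+\frac12,\frac{18-4\beta}{10\beta-9}]$&$[\frac{18-4\beta}{10\beta-9},\frac{16\beta}3-2]$&$[\frac{16\beta}3-2,\infty)$\\\hline
$\beta\ge\frac32$&$(0,2]$&--&$[2,4\beta]$&$[4\beta,\infty)$\\\hline
\end{tabular}
\end{center}

\medskip
The first transition can be located exactly, and it does not depend on what is known about $X$.

\begin{theorem}\label{threshold}
Let $\beta>0$, let $m=m_n$ be any sequence of positive integers, and let $\mathcal Q$ be one of $\mathcal P_W$, $\mathcal P$, $\mathcal P_+$. Then $\mathbf R(\beta,\mathcal Q)=O(n^{-\beta/(2\beta+1)})$ if and only if
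\[
\liminf_{n\to\infty}\frac{m_n}{n^{1/2}\vee n^{2/(2\beta+1)}}>0 .
\]
\end{theorem}

For $\beta\ge3/2$, it is therefore enough to measure the covariate once every $\sqrt n$ events. For $\beta<1/2$, one needs many more measurements than events.

\begin{remark}
The lower bounds of Theorem \ref{main} use volatilities that depend on the grid, and that are discontinuous when $\beta<3/2$. Below the threshold of Theorem \ref{threshold}, faster rates may be possible if the law of $X$ is known. We do not determine them, nor the exact logarithmic factor in Theorem \ref{main} (ii).
\end{remark}

\section{Proof of Propositions \ref{local}, \ref{corrected} and \ref{adaptive}}\label{proofupper}

In the proofs, the model is continued after time $1$ with $\mu=0$ and $\sigma=1$. Condition (ii) still holds after decreasing $\kappa$. We use freely the formulas of Girsanov and Tanaka, and the representation of a continuous martingale as a time-changed Brownian motion \cite{revuz}.

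\subsection{Preliminary results}

\begin{proposition}\label{design}
There is $c_*>0$, depending only on $K,\kappa,\nu$, such that for $\delta\le1$ and every interval $J\subset[x-\delta,x+\delta]$,
\[
\PP\big(l^x\ge\nu,\ \#\{i<m:X_{t_i}\in J\}<c_*m|J|\big)\le Ce^{-c/\delta}+Ce^{-cm|J|}.
\]
Condition (ii) can be dropped if $|J|/\sqrt\Delta$ is bounded below. The constants then depend on this bound.
\end{proposition}

\begin{proof}
If $l^x\ge\nu$, then $\LT_1^x\ge2\nu'$ with $\nu'=\nu/(2K^2)$. We first show that
\begin{equation}\label{rk}
\PP(\LT_1^x\ge2\nu',\ \LT_1^z<\nu')\le Ce^{-c/\delta},\qquad|z-x|\le\delta .
\end{equation}
By Girsanov's formula and the Cauchy--Schwarz inequality we may take $\mu=0$, so that $X$ is a time-changed Brownian motion. By the Ray--Knight theorem \cite[Chapter XI]{revuz}, when the local time of that motion at $x$ reaches $2\nu'$, its local time at $z$ is at least a variable with Laplace transform $\exp(-2\nu'\lambda/(1+2\lambda|z-x|))$. Chernoff's bound with $\lambda=1/(4\delta)$ gives \eqref{rk}.

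Suppose that $|J|\le\sqrt\Delta$ and let $z$ be the centre of $J$. Let $U_1$ be the first hitting time of $z$. Let $U_j'$ be the first point of $\Delta\mathbb Z$ not before $U_j$, and $U_{j+1}$ the first hitting time of $z$ after $U'_j+\Delta$. Between $U_j$ and $U_{j+1}$, the local time at $z$ grows only during a period of length $2\Delta$. Tanaka's formula gives
\[
\E\big(\exp\big((\LT^z_{U_{j+1}}-\LT^z_{U_j})/\sqrt\Delta\big)\,\big|\,\F_{U_j}\big)\le C .
\]
So for $j_0=\lfloor c\sqrt m\rfloor$ with $c$ small, $\PP(\LT^z_{U_{j_0+1}}\ge\nu')\le Ce^{-c\sqrt m}$. Outside this event, $\LT_1^z\ge\nu'$ implies $U_{j_0+1}<1$.

Given $\F_{U_j}$, we have $|X_{U_j'}-z|\le\sqrt\Delta/2$ with probability at least $c$. By (ii), $X_{U_j'+\Delta}\in J$ with conditional probability at least $c|J|/\sqrt\Delta$. If $|J|/\sqrt\Delta$ is bounded below this follows from (i) alone, because $X$ stays in $J$ during $[U_j,U_j+2\Delta]$ with probability at least $c$. The number of successes among $j\le j_0$ dominates a binomial variable of mean at least $cm|J|$. As $m|J|\le\sqrt m$, Chernoff's bound and \eqref{rk} prove the claim.

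If $|J|>\sqrt\Delta$, cut $J$ into equal pieces of length between $\sqrt\Delta/2$ and $\sqrt\Delta$. By Markov's inequality, the probability that $l^x\ge\nu$ and half of the pieces have too few points is at most $Ce^{-c/\delta}+Ce^{-c\sqrt m}$. It remains to halve $c_*$ and to note that $\delta^{-1}\wedge m|J|\le\sqrt{2m}$.
\end{proof}

Write $Y_t=q(X_t)+b_t+\eta_t$, where $\eta_t=Y_t-\E(Y_t|\F_t)$.

\begin{proposition}\label{window}
Let $q\in\Sigma(\beta,L)$.
\begin{enumerate}
\item[(i)] We have $|b_t|\le C\tau^{(\beta\wedge2)/2}$ and $\E(\eta_t^2|\F_t)\le C((n\tau)^{-1}+\tau^{\beta\wedge1})$.
\item[(ii)] Let $t$ range over a deterministic finite set of times at least $\tau$ apart. Let $a_t\in[-1,1]$ be $\F_t$-measurable, with at most $k$ of them nonzero, and suppose that $nk\tau\ge c$. Then, with $\varrho=\tau^{(\beta\wedge1)/2}$,
\[
\PP\Big(\Big|\sum_ta_t\eta_t\Big|>\Lambda^2\sqrt k\,\big((n\tau)^{-1/2}+\varrho\big)\Big)\le Ce^{-c\Lambda^2}.
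\]
If $1<\beta\le2$ and $a_t=0$ whenever $|q'(X_t)|>s$, one may take $\varrho=s\sqrt\tau+\tau^{\beta/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $Y_t-q(X_t)=(M_{t+\tau}-M_t)/(n\tau)+\zeta_t$, where $\zeta_t$ is the average of $q(X)-q(X_t)$ over $[t,t+\tau]$. Let $O_t$ be the oscillation of $X$ on this window. Given $\F_t$, the variable $O_t/\sqrt\tau$ has sub-Gaussian tails, and the increments of $X$ in the window have mean $O(\tau)$. Together with Taylor's formula and $|\zeta_t|\le CO_t^{\beta\wedge1}$, this gives (i).

If $1<\beta\le2$, we also have $|\zeta_t|\le|q'(X_t)|O_t+LO_t^\beta$. In both cases of (ii), for $|\lambda|\le c/\varrho$,
\[
\E\big(e^{\lambda a_t(\zeta_t-b_t)}|\F_t\big)\le\exp(C\lambda^2\varrho^2\one_{a_t\ne0}).
\]
Apply Markov's inequality to the resulting supermartingale, with $\lambda=\pm c/(\varrho\sqrt k)$. The rest of the sum is $(n\tau)^{-1}\int f\,dM$, where $f$ is predictable, $|f|\le1$ and $\int f^2dt\le k\tau$. For this part use the supermartingale $\exp(\lambda\int f\,dM-n\int(e^{\lambda f}-1-\lambda f)q(X_t)dt)$ with $\lambda=\pm(nk\tau)^{-1/2}$.
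\end{proof}

Finally, suppose that $h$ is admissible and that the selected responses are $Q(X_{t_i})+e_i+\eta_{t_i}$, where $Q$ is a polynomial of degree at most $p$. Then the fit $\hat Q$ satisfies
\begin{equation}\label{fit}
|(\hat Q-Q)(x)|+h|(\hat Q-Q)'(x)|\le C\max_i|e_i|+\frac Ck\sum_{j=0}^p\Big|\sum_{i\text{ selected}}\Big(\frac{X_{t_i}-x}h\Big)^j\eta_{t_i}\Big| .
\end{equation}
Indeed, the rescaled Gram matrix is a sum of $k$ matrices $V^TV$, with $V$ a Vandermonde matrix whose nodes lie in $[0,1]$ and are at least $1/(2p+1)$ apart. Its smallest eigenvalue is therefore at least $ck$. Whether $i$ is selected is known at time $t_i$, so the inner sums in \eqref{fit} are sums of martingale differences.

\subsection{Proof of Proposition \ref{local}}
Let $\bar\varphi_\beta^{1/\beta}\le h\le1$ and $\tau=(nmh^{2\beta+1})^{-1}$. Then $\tau\le\Delta\wedge h^2\wedge n^{-1/2}$, $mh\ge1$ and $n^{-1/2}\le h^\beta$. Consequently
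\begin{equation}\label{tuning}
\tau^{(\beta\wedge2)/2}\le h^\beta,\qquad\frac{(n\tau)^{-1}+\tau^{\beta\wedge1}}{mh}\le2h^{2\beta}.
\end{equation}
Apply \eqref{fit} with bandwidth $2^jh$ and $Q$ the Taylor polynomial of $q$ at $x$. The first term is at most $C(2^jh)^\beta$. The second has second moment at most $C2^{-j}h^{2\beta}$, by Proposition \ref{window} (i). By Proposition \ref{design}, applied to the preceding bandwidth, the probability that $l^x\ge\nu$ and $2^jh$ is chosen is at most $Ce^{-c2^j}+Ce^{-c/\sqrt h}$. The probability that $l^x\ge\nu$ and none is admissible is at most $Ce^{-c/\sqrt h}$. Summing over $j$ gives the result. \qed

\subsection{Proof of Proposition \ref{corrected}}
If $h>\Lambda^{-2}$, then $\Lambda^{4\beta+3}\varphi_\beta\ge\Lambda^3\ge L$ and there is nothing to prove. Otherwise we show that the error is at most $C\Lambda^2r$ on an overwhelming event. Since $mh\ge\Lambda^2$, the admissibility of $h$ is overwhelming. If \eqref{hard} fails, the bound follows from \eqref{fit}, \eqref{tuning} and Proposition \ref{window} (ii). We now assume \eqref{hard}, so that $p=1$.

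\step{Relations between the scales.} The definition of $h$ gives
\[
nh^{2\beta+1}\ge1,\qquad nmh^{2\beta+3}\ge\Lambda^{10},\qquad r\ge\Lambda^2(m\sqrt n)^{-3/8},\qquad m\ge\Lambda^4 .
\]
Moreover $s_0^2=(mh)(nmh^{2\beta+3})h^{2\beta-2}$. For every $u\ge1$ we obtain
\begin{equation}\label{s1}
\tau\le\Delta,\qquad\sqrt\tau\le\Lambda^{-5}u^{-1/2}h,\qquad h^{\beta-1}\le\Lambda^{-6}s_0 .
\end{equation}
Since $\beta<3/2$, it follows that
\begin{equation}\label{s2}
H^{\beta-1}\le\Lambda^{-6}s,\qquad H^{\beta-1}\sqrt\tau\le\Lambda^{-5}r,\qquad\tau^{\beta/2}\le r\le v\le\Lambda^{-5}sH .
\end{equation}
Suppose in addition that $s\le2L$. From $H=s/(m\sqrt n\,r^2)$ and $n>m^2$ we get
\begin{equation}\label{s3}
H\le C\Lambda^{-4}\sqrt\Delta,\qquad s^2H^3\le\Lambda^{-16}s^5r^2 .
\end{equation}
Put $w=s/h^{\beta-1}\ge\Lambda^6u$. As $2\le\gamma\le1/(\beta-1)$, we have
\begin{equation}\label{s4}
R^{\beta-1}\le s/\Lambda,\qquad R\ge\Lambda^{10}H,\qquad H\le\rho\le\Lambda^{-2}.
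\end{equation}
We also claim that
\begin{equation}\label{s5}
s^2H^3\le\Lambda^{-4}r^2\,m\rho^2 .
\end{equation}
If $\rho=\sqrt\Delta$, this follows from \eqref{s3}. Otherwise $m\rho^2\ge\Lambda^{-9}mh^2w^{2\gamma}$. When $\gamma=1/(\beta-1)$ we have $h^2w^{2\gamma}=s^{2\gamma}\ge cs^5$, and \eqref{s3} applies again. When $\gamma=5/2$ we have $mh^2w^5\ge\Lambda^{18}hw^2u^3=\Lambda^{18}s^2H^3/r^2$. This proves \eqref{s5}.

\step{Control of the pilot.} On $[x,x+h]$ we have $|q'|\le|q'(x)|+s_0$. By \eqref{fit}, the last part of Proposition \ref{window}, and \eqref{s2} with $u=1$, the event
\[
|\hat y-q(x)|+h|\hat d-q'(x)|\le C\Lambda^2r\big(1+|q'(x)|/s_0\big)
\]
is overwhelming. By \eqref{s1}, the right side is at most $C\Lambda^{-4}h(s_0+|q'(x)|)$. So if $|\hat d|<s_0$, then $|q'(x)|\le2s_0$ and $\hat y$ has the required accuracy. Otherwise
\begin{equation}\label{pilot}
s/2\le|q'(x)|\le3s,\qquad|y_0-q(x)|\le sH ,
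\end{equation}
and in particular $s\le2L$. There are at most $(nm)^C$ triples $(u,y_0,y)$ satisfying \eqref{pilot} and $y\in\mathcal Y$. By a union bound, we may treat them as deterministic from now on.

\step{The chord.} By \eqref{s4}, $s/3\le|q'|\le4s$ on $[x-R,x+R]$. Thus $q$ is one to one on this interval, and it maps $\mathcal N=[x-40H,x+40H]$ onto an interval containing $[y_0-12sH,y_0+12sH]$. Let $A$ be the affine function that agrees with $q$ at the preimages of $y_\pm$ in $\mathcal N$. Define $\Psi$ on $q(\mathcal N)$ by
\[
q(z)=A(z)+\Psi(q(z)),\qquad z\in\mathcal N .
\]
Then $|A'|\le4s$ and $\Psi(y_\pm)=0$. The mean value theorem gives $|\Psi'|\le CH^{\beta-1}/s\le1/2$. By \eqref{s2},
\begin{equation}\label{lip}
|\Psi(y')-\Psi(y'')|\le r\quad\text{if}\quad|y'-y''|\le4\Lambda^2v .
\end{equation}

\step{Control of the trials.} The following event is overwhelming. On every window $[t,t+\tau]$ with $t\in(\tau\mathbb Z\cup\Delta\mathbb Z)\cap[0,1]$, the oscillation of $X$ is at most $\Lambda\sqrt\tau$ and $|M_{t+\tau}-M_t|\le\Lambda^2\sqrt{n\tau}$; on every $[t_i,t_i+\rho^2]$, the oscillation of $X$ is at most $\Lambda\rho$. We work on this event and up to time $1$. If $X$ meets $[x-R/2,x+R/2]$ during one of the windows, then $q(X)$ oscillates there by at most $4\Lambda v$, and
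\begin{equation}\label{track}
|Y_t-q(X_{t'})|\le2\Lambda^2v,\qquad t\le t'\le t+\tau .
\end{equation}
Since $S_j$ is certified, $|X_{S_j}-x|\le2\Lambda\rho\le R/2$. Applying \eqref{track} to the window before $S_j$, and then successively to the windows of the trial, we find
\begin{equation}\label{ends}
|q(X_{S_j})-y|\le4\Lambda^2v,\qquad\min_\pm|q(X_{T_j})-y_\pm|\le4\Lambda^2v .
\end{equation}
The same induction shows that $|q(X)-q(x)|\le12sH$, and hence $|X-x|\le36H$, throughout the trial.

Every upcrossing of $\mathcal N$ within a certified interval contains a whole trial. Indeed, $q(X)$ takes the value $y$ during the upcrossing, at a point with $|X-x|\le24H$. The window $[t-\tau,t]$, $t\in\tau\mathbb N$, in which this happens lies inside the upcrossing. By \eqref{track}, either a trial starts at $t$ or one is in progress. This trial contains neither end of the upcrossing, because $|X-x|=40H$ there.

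By Proposition \ref{design}, it is overwhelming that at least $c_*m\rho$ indices $i<m$ satisfy $|X_{t_i}-x|\le\rho$. For each of them, given $\F_{t_i}$, the process makes $\lceil\rho/H\rceil$ upcrossings of $\mathcal N$ during $[t_i,t_i+\rho^2]$ with probability at least $c$. To see this, note that the drift contributes at most $K\Delta\le H$, and that the martingale part is a Brownian motion run at speed at least $K^{-2}$. The time this motion needs for $\lceil\rho/H\rceil$ upcrossings of $[x-41H,x+41H]$ is stochastically at most the hitting time of a level at distance $C\rho$. Since $\rho^2\le\Delta$ and $m\rho\ge\Lambda^2$, Chernoff's bound applies to these successive attempts. For $c'$ small, it is therefore overwhelming that $k'$ trials are completed by time $1$.

\step{Control of $\hat\Psi$.} By \eqref{lip}, \eqref{ends} and $|b_t|\le Cr$,
\[
Y_{S_j}-Y_{T_j}=\Psi(y)-A'(X_{T_j}-X_{S_j})+\eta_{S_j}-\eta_{T_j}+O(r).
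\]
Let $E_j$ be the first time after $S_j$ at which $X$ has moved by $80H$. On our event $T_j<E_j$. The variables $X_{T_j\wedge E_j}-X_{S_j}$, set to zero if $S_j=\infty$, are bounded by $80H$. Their conditional means given $\F_{S_j}$ are bounded by $K\E(E_j-S_j|\F_{S_j})\le CH^2$. We apply Azuma's inequality to them. We apply Proposition \ref{window} (ii) to the noise terms, after multiplying the weights by $\one_{|X_t-x|\le R}$. As $v\le sH$, we obtain on an overwhelming event
\begin{equation}\label{psi}
\max_{y\in\mathcal Y}|\hat\Psi(y)-\Psi(y)|\le C\Big(r+sH^2+\frac{\Lambda^2sH}{\sqrt{k'}}\Big)\le Cr ,
\end{equation}
where the last step uses \eqref{s3} and \eqref{s5}.

\step{Control of the corrected fit.} The admissibility of $H$ is overwhelming. For a selected index, $|q(X_{t_i})-y_0|\le5sH$. So \eqref{lip}, \eqref{track} and \eqref{psi} give
\[
Y_{t_i}-\hat\Psi(Y_{t_i})=A(X_{t_i})+\eta_{t_i}+O(r).
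\]
By \eqref{fit} and Proposition \ref{window} (ii), it is overwhelming that
\[
|\hat A-A(x)|\le Cr+C\Lambda^2v/\sqrt{mH}\le C\Lambda^2r .
\]
The map $y\mapsto y-\Psi(y)$ has derivative in $[1/2,3/2]$ and sends $q(x)$ to $A(x)$. The set $\mathcal Y$ contains a point within $r$ of $q(x)$. With \eqref{psi}, this gives $|\hat q_\beta(x)-q(x)|\le C\Lambda^2r$. No constant above degenerates as $\beta$ approaches $1$ or $3/2$, which gives the stated uniformity. \qed

\subsection{Proof of Proposition \ref{adaptive}}
We have $\Sigma(\beta,L)\subset\Sigma(\beta',2L)$ for $\beta'\le\beta$. By Proposition \ref{corrected}, it is overwhelming that $q(x)$ belongs to all the intervals with $\beta'\le\beta$. The error is then at most $2\Lambda^{4\beta_1+3}\varphi_{\beta'}$, where $\beta'$ is the largest grid point not exceeding $\beta$. The function $\beta\mapsto\log\varphi_\beta$ is $\Lambda$-Lipschitz, so $\varphi_{\beta'}\le e\varphi_\beta$. The exceptional event contributes at most $CL^2e^{-c\Lambda^2}\le C\varphi_\beta^2$ to the squared risk. \qed

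\section{Proof of Theorem \ref{main}}\label{prooflower}

The upper bounds follow by integrating over $I$ the bound of Proposition \ref{local} if $\beta\ge3/2$, and that of Proposition \ref{corrected}, after projection on $[0,L]$, if $\beta<3/2$. We turn to the lower bounds.

\subsection{Reduction to a hypercube}
All the models below have $\mu=0$ and $1/2\le\sigma\le2$, and $N$ is a Poisson process given $X$. After a time change, $4l^x$ is at least the local time at $x$ and at time $1/4$ of a Brownian motion. This local time is continuous in $x$ and positive at $0$. Hence there are an absolute $\nu_0>0$ and $\delta_0\in(0,1]$, with $[0,\delta_0]\subset I$, such that in all these models
\begin{equation}\label{visited}
\PP\big(l^x\ge\nu_0\text{ for all }x\in[0,\delta_0]\big)\ge7/8 .
\end{equation}
We use the following form of Assouad's lemma \cite[Chapter 2]{tsybakov}. For $\theta\in\{0,1\}^B$, let $\theta^b$ be $\theta$ with coordinate $b$ changed. We write $\TV$ for the total variation distance and $\KL$ for the Kullback divergence.

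\begin{proposition}\label{assouad}
Consider such models indexed by $\theta\in\{0,1\}^B$, with functions $q_\theta$ and laws $P_\theta$ for the data. Suppose that $[0,\delta_0]$ contains $B$ disjoint blocks, that $q_\theta$ on block $b$ depends only on $\theta_b$, and that its two versions there are at squared $L_2$ distance at least $d^2/B$. Assume one of the following:
\begin{enumerate}
\item[(a)] $B^{-1}\sum_b\TV(P_\theta,P_{\theta^b})\le1/2$ for all $\theta$;
\item[(b)] $\KL(P_\theta,P_*)\le B/8$ for all $\theta$ and some law $P_*$.
\end{enumerate}
Then every estimator has squared risk at least $d^2/32$ in one of the models.
\end{proposition}

\begin{proof}
Draw $\theta$ uniformly, and let $v_b$ be the total variation distance between the laws of the data given $\theta_b=0$ and given $\theta_b=1$. The average of the $v_b$ is at most $1/2$. Under (a) this is convexity. Under (b), Pinsker's inequality bounds $v_b^2/2$ by the mutual information between $\theta_b$ and the data, and these informations sum to at most $B/8$ because the $\theta_b$ are independent.

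Decode each $\theta_b$ by the version nearest to the estimator. The mean proportion of errors is at least $1/4$. It remains at least $1/8$ when restricted to the event in \eqref{visited}. Each error costs at least $d^2/(4B)$.
\end{proof}

\subsection{Lower bound for $\beta\ge3/2$}\label{smooth}
Fix a smooth $q_0\in\Sigma(\beta,L/2)$ that is bounded away from zero and has a constant slope $c_1>0$ on $[-1,2]$. Let $\psi\ne0$ be the second derivative of a smooth function supported in $(0,1)$. For small $h$ and $\varepsilon$, put $B=\lfloor\delta_0/h\rfloor$, $a=\varepsilon h^\beta$ and
\begin{equation}\label{bumps}
f_\theta(z)=a\sum_{b=0}^{B-1}\theta_b\psi(z/h-b),\qquad q_\theta(z)=q_0(z+f_\theta(z))=q_0(z)+c_1f_\theta(z).
\end{equation}
Then $q_\theta\in\Sigma(\beta,L)$, and we can take the blocks $(bh,(b+1)h)$ and $d=ca$.

First take $X=W$. Even if $X$ is fully observed, $\sum_b\KL(P_\theta,P_{\theta^b})\le Cna^2$. For $h=n^{-1/(2\beta+1)}$ and $\varepsilon$ small, Pinsker's inequality gives (a). So, for every $\beta>0$,
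\begin{equation}\label{first}
\mathbf R(\beta,\mathcal P_W)\ge cn^{-\beta/(2\beta+1)} .
\end{equation}

Now let $\beta\ge3/2$, with $\varepsilon$ so small that $|f_\theta'|\le1/2$. For a Lipschitz function $\chi:[0,1]\to[0,1]$, define
\[
dX_t=\frac{dW_t}{1+\chi(t)f_\theta'(X_t)},\qquad V_t=X_t+\chi(t)f_\theta(X_t).
\]
The change of variable preserves each block. By It\^o's formula, $dV_t=dW_t+g_\theta(t,V_t)dt$ with
\[
|g_\theta(t,\cdot)|\le\bar g(t)=Ca\big(|\chi'(t)|+h^{-2}\big).
\]
As a function of $(t,V_t)$, the intensity of $N$ is $nq_0(V_t)+O(na\one_{\chi(t)<1})$. Changing $\theta_b$ changes the drift and the intensity only when $V_t$ is in block $b$. The laws $\tilde P_\theta$ of $(V,N)$ therefore satisfy
\begin{equation}\label{klsum}
\sum_b\KL(\tilde P_\theta,\tilde P_{\theta^b})\le Ca^2\int_0^1\big(\chi'(t)^2+h^{-4}+n\one_{\chi(t)<1}\big)dt .
\end{equation}
Note that $a^2h^{-4}\le\varepsilon^2/h$, because $\beta\ge3/2$.

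\step{The third term.} Let $h=(m\sqrt n)^{-1/(2\beta+1)}$. We may suppose that $n\ge m^2$ and $mh\ge1$, since otherwise the first or the fourth term is larger. Take
\begin{equation}\label{chi}
\chi(t)=1\wedge\big(\sqrt n\operatorname{dist}(t,\Delta\mathbb Z)\big).
\end{equation}
Then $X_{t_i}=V_{t_i}$, so the data are a fixed function of $(V,N)$. The right side of \eqref{klsum} is at most $Ca^2(m\sqrt n+h^{-4})\le C\varepsilon^2/h$, and (a) holds.

\step{The fourth term.} Take $\chi=1$ and $h=\delta_0/(4m)$, so that $B=4m$. Under $\theta$ and $\theta^b$, the data are the same function of $(V,N)$ unless some $V_{t_i}$ lies in block $b$. At most $m$ blocks contain such a point. Hence the average in (a) is at most $C\varepsilon+1/4$.

\step{Verification of Assumption \ref{ass} (ii).} In both cases,
\[
\int_{t_i}^{t_{i+1}}\bar g(t)^2dt+\Big(\int_{t_i}^{t_{i+1}}\frac{\bar g(t)\,dt}{\sqrt{t_{i+1}-t}}\Big)^2\le\frac{C\varepsilon^2}{mh}\le C\varepsilon^2 .
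\]
The transition density of $V$ is the Gaussian density multiplied by the mean of $\exp(\int g_\theta\,dV-\frac12\int g_\theta^2dt)$ under the Brownian bridge. If the endpoints are at most $2\sqrt\Delta$ apart, the drift of the bridge has mean absolute value at most $3(t_{i+1}-t)^{-1/2}$. By Jensen's inequality, the factor is at least $1/2$ for small $\varepsilon$. The change of variable from $X$ to $V$ has derivative in $[1/2,3/2]$, so (ii) holds with an absolute constant.

\medskip
By \eqref{identities}, the second term of \eqref{rate} is dominated by the others. This completes the proof of Theorem \ref{main} (i).

\subsection{Lower bound for $\beta<3/2$}
The first term is given by \eqref{first}. The third follows from part (i), because $\Sigma(3/2,L/2)\subset\Sigma(\beta,L)$. For the other two, put
\[
\ell=\lceil(\log m)^2\rceil,\quad h=(nm\ell^2)^{-\frac1{2\beta+3}}\vee\frac\varepsilon{m\ell},\quad a=\varepsilon h^\beta,\quad B=\Big\lfloor\frac{\delta_0}{4\ell h}\Big\rfloor .
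\]
Since $\ell^\beta\le C(\log m)^3$, it is enough to prove $\mathbf R(\beta,\mathcal P)\ge ca$ for some small constant $\varepsilon$. Note that $\ell h\to0$ as $m\to\infty$.

\step{The functions.} The decreasing sequence
\[
\omega(j)=\frac13+\frac1{3(1+4^j)},\qquad j\in\mathbb Z,
\]
goes from $2/3$ to $1/3$ and solves the discrete Riccati equation
\begin{equation}\label{riccati}
\frac1{\omega(j)}+\frac1{1-\omega(j-1)}=\frac{3(4^j+1)}{4^j+2}+\frac{3(4^j+4)}{2(4^j+2)}=\frac92 .
\end{equation}
Such solutions are familiar from Darboux transformations of the discrete Laplacian. What matters here is that the translates of $\omega$ solve the same equation. Put $\theta_b=0$ for $b\notin\{0,\dots,B-1\}$ and
\[
w_{4\ell b+j}=\omega(j-\ell-2\ell\theta_b)\quad(b\in\mathbb Z,\ 0\le j<4\ell),\qquad p_j=\Big(\frac1{w_j}+\frac1{1-w_{j-1}}\Big)^{-1}.
\]
By \eqref{riccati}, whatever $\theta$ is,
\begin{equation}\label{pj}
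p_j=\tfrac29\quad\text{if }j\notin4\ell\mathbb Z,\qquad p_j=\tfrac13+O(4^{-\ell})\quad\text{if }j\in4\ell\mathbb Z .
\end{equation}

Let $F_\theta$ be equal to $0$ at the integers $j$, equal to $1/2$ at the peaks $j+w_j$, and affine in between. Let $G$ be smooth, with $G=0$ on $[0,0.45]$ and $G=1$ on $[0.48,0.5]$. Define
\[
q_\theta(z)=L/2+aG(F_\theta(z/h)).
\]
This function is smooth, and it belongs to $\Sigma(\beta,L)$ for small $\varepsilon$. On the block $[4\ell bh,4\ell(b+1)h)$ it depends only on $\theta_b$. For $\ell<j<3\ell$, the value $w_{4\ell b+j}$ is at most $0.4$ if $\theta_b=0$ and at least $0.6$ if $\theta_b=1$. The function $G\circ F_\theta$ equals $1$ within $0.01$ of a peak and vanishes at distance more than $0.07$ from the peaks. So we can take $d=ca$ in Proposition \ref{assouad}.

\step{Cycles.} We now measure space in units of $h$ and time in units of $h^2$. Let $Z$ be the diffusion $dZ=dW/|F_\theta'(Z)|$, whose volatility lies in $[2/3,4/3]$. A \emph{cycle} starts at an integer $j$, runs until $Z$ reaches a peak, and ends when $Z$ next reaches an integer. Its \emph{folded path} is the path of $F_\theta(Z)$, including its duration. We claim that:
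\begin{itemize}
\item the law of the folded path depends neither on $j$ nor on $\theta$;
\item the endpoint is independent of the folded path, and it equals each of $j-1$ and $j+1$ with probability $p_j$.
\end{itemize}
Indeed, by Tanaka's formula, $\operatorname{sgn}(Z-j)F_\theta(Z)$ is a skew Brownian motion until a peak is reached. Such a process is obtained by giving independent signs to the excursions of a reflected Brownian motion \cite{harrison}. Its modulus thus has a fixed law and is independent of the side of exit. The same argument applies to $1/2-F_\theta(Z)$ around the peak. Finally, $Z$ is a martingale, so the probability of ending at $j+1$ is
\[
\frac{1-w_{j-1}}{w_j+1-w_{j-1}}\,w_j=p_j ,
\]
and likewise for $j-1$. The duration of a cycle is the sum of two exit times of a Brownian motion from $(-1/2,1/2)$, and has an exponential tail.

\step{The covariate.} A sampling interval now has length $D=\Delta/h^2$. If $D\le4\ell$, let $X$ be a Brownian motion. Otherwise define $X$ on each sampling interval, identified with $[0,D]$, in three phases. It is first a Brownian motion, until it hits $\mathbb Z$. It then performs cycles, a new one being started whenever the current time is less than $D-\ell$. After that it is a Brownian motion again. The procedure is cut off and restarted at time $D$.

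The mean total number of cycles is at most $CmD=Ch^{-2}$, which is bounded by a power of $m$. So the probability that some cycle lasts more than $\ell/2$ is at most $Ch^{-2}e^{-c\ell}=o(1)$. Here and below, $o(1)$ refers to $m\to\infty$ and is uniform in $n$ and $\theta$.

\step{Verification of Assumption \ref{ass} (ii).} Only the case $D>4\ell$ needs an argument. The endpoints of the cycles form the reversible walk on $\mathbb Z$ with edge weights $1$ and loop weights $1/p_j-2\in[1/2,3]$. These weights are comparable to constant weights, so volume doubling and the Poincar\'e inequality hold with absolute constants. Delmotte's theorem \cite[Theorem 1.7]{delmotte} then bounds the $k$-step transition probability from $j$ to $j'$ from below by
\[
ck^{-1/2}\exp\big(-C(j-j')^2/k\big),\qquad|j-j'|\le k,
\]
again with absolute constants.

With probability at least $1/2$, the first phase lasts at most $\ell$, every cycle lasts at most $\ell/2$, and the number of cycles lies in $[cD,CD]$. The last phase then has a duration $t\in[\ell/2,\ell]$. Condition on the first phase and on the folded paths. They determine this event and leave the transition law of the walk unchanged. Let $z$ be within $\sqrt D$ of the starting point. Each integer within $\sqrt t$ of $z$ is the last endpoint with probability at least $c/\sqrt D$. From there, the last phase has density at least $c/\sqrt t$ at $z$. Summing over these integers gives a density at least $\kappa_0/\sqrt D$ for an absolute $\kappa_0$. This is (ii).

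\step{Control of the total variation.} Call \emph{skeleton} the record of all the Brownian phases, the folded paths and the endpoints of the cycles. Replace it by a cemetery state if some cycle lasts more than $\ell/2$. Its law depends on $\theta$ only through the $p_j$. By \eqref{pj} and a coupling of the successive steps, this law is within $Ch^{-2}4^{-\ell}=o(1)$ in total variation of a law that does not depend on $\theta$.

Outside the cemetery state, the skeleton determines all the $X_{t_i}$. Given the skeleton, $N$ is a Poisson process, with a law that we denote by $\Pi_\theta$. During the cycles its intensity is a function of the folded paths alone. It depends on $\theta$ only during the Brownian phases. We have
\[
\frac1B\sum_b\TV(P_\theta,P_{\theta^b})\le o(1)+\frac1B\sum_b\E\,\TV(\Pi_\theta,\Pi_{\theta^b}),
\]
where the mean is taken under the common law, outside the cemetery state. We bound the last term in two ways.

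In the original units, the Brownian phases have mean total duration at most $Cm\ell h^2$. Thus $\sum_b\E\,\KL(\Pi_\theta,\Pi_{\theta^b})\le Cna^2m\ell h^2$, and by Pinsker's inequality the term is at most $C\varepsilon(nm\ell^2h^{2\beta+3})^{1/2}$.

On the other hand, $\Pi_\theta=\Pi_{\theta^b}$ unless a Brownian phase visits block $b$. The mean number of visited blocks is at most $Cm$, so the term is also at most $Cm/B\le Cm\ell h$.

By the choice of $h$, one of these two bounds is at most $C\varepsilon$, with $C$ independent of $\varepsilon$. Hence (a) holds for $\varepsilon$ small and $m$ large. This completes the proof of Theorem \ref{main}. \qed

\section{Proof of Theorem \ref{threshold}}\label{proofthreshold}

Put $m_*=n^{1/2}\vee n^{2/(2\beta+1)}$. If $m\ge cm_*$, then $\bar\varphi_\beta\le Cn^{-\beta/(2\beta+1)}$ and $\bar\varphi_\beta^{1/\beta}\ge c\sqrt\Delta$. Proposition \ref{local} proves sufficiency for $\mathcal P_+$, and hence for the two smaller classes.

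For necessity it is enough to take $X=W$. Suppose that $m_n/m_*\to0$ along a subsequence, and fix $\delta\in(0,1)$. Replacing $m$ by a multiple of itself can only decrease $\mathbf R(\beta,\mathcal P_W)$. We may therefore assume that $\delta m_*/2\le m\le\delta m_*$. We use $f_\theta$, $a$ and $B$ from Section \ref{smooth} and check condition (b), with $P_*$ the law for $\theta=0$. The law of the $X_{t_i}$ does not depend on $\theta$. Given these values, $X$ consists of independent Brownian bridges.

\step{The case $\beta\le3/2$.} Take $q_\theta=c_0+f_\theta$ with $c_0=L/2$, and $h=(nm)^{-1/(2\beta+3)}$. For fixed $\delta$ and $\varepsilon$, we have $na^2\asymp h^{-1}$ and $m\asymp h^{-2}$, so $na^2\Delta\to0$. On one sampling interval, let $X$ and $X'$ be independent copies of the bridge. The conditional chi-square divergence between the laws of $N$ under $\theta$ and under $0$ is
\[
\E\exp\Big(\frac n{c_0}\int_{t_i}^{t_{i+1}}f_\theta(X_t)f_\theta(X_t')dt\Big)-1\le Cn\int_{t_i}^{t_{i+1}}\big(\E f_\theta(X_t)\big)^2dt+C(na^2\Delta)^2 .
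\]
The function $f_\theta$ is the second derivative of a function bounded by $Cah^2$. Two integrations by parts against the Gaussian law of $X_t$ give
\[
|\E f_\theta(X_t)|\le Ca\big(1\wedge h^2/\operatorname{dist}(t,\Delta\mathbb Z)\big).
\]
Summing over the intervals, we get
\[
\KL(P_\theta,P_*)\le Cmna^2h^2+Cn^2a^4/m\le(C\varepsilon^2+o(1))/h .
\]
So (b) holds for large $n$, with $\varepsilon$ independent of $\delta$. Thus $\mathbf R(\beta,\mathcal P_W)\ge ch^\beta\ge c\,\delta^{-\beta/(2\beta+3)}n^{-\beta/(2\beta+1)}$.

\step{The case $\beta>3/2$.} Take $q_\theta$ as in \eqref{bumps}, $\chi$ as in \eqref{chi} and $h=(m\sqrt n)^{-1/(2\beta+1)}$. On $[t_i,t_{i+1}]$ put $V_t=X_t+\chi(t)f_\theta(X_{t_i})$, so that $V_{t_i}=X_{t_i}$. Given the measured values, $V$ is a deterministic translate of the bridges. By the Cameron--Martin formula, its divergence from them is at most $Ca^2m\sqrt n$. Moreover,
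\[
|q_\theta(X_t)-q_0(V_t)|\le C|f_\theta(X_t)-\chi(t)f_\theta(X_{t_i})|\le Ca\big(\one_{\chi(t)<1}+|X_t-X_{t_i}|/h\big).
\]
Comparing the laws of $(V,N)$ under $\theta$ and under $0$, we obtain
\[
\KL(P_\theta,P_*)\le Ca^2\big(m\sqrt n+n\Delta/h^2\big)\le(C\varepsilon^2+o(1))/h ,
\]
because $\Delta/h^2\to0$ when $\beta>3/2$. Thus $\mathbf R(\beta,\mathcal P_W)\ge c\,\delta^{-\beta/(2\beta+1)}n^{-\beta/(2\beta+1)}$ for large $n$.

\medskip
In both cases $c$ does not depend on $\delta$. Since $\delta$ is arbitrary, $n^{\beta/(2\beta+1)}\mathbf R(\beta,\mathcal P_W)\to\infty$ along the subsequence. \qed

\end{document}
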